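# Which Windows Prevent Pre-Echo in Harmonic Matching Pursuit?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matching pursuit creates pre-echo when it selects an atom that starts before the signal does. We determine the windows for which this can always be avoided by breaking ties suitably. We work in continuous time, with complex signals and square-integrable windows whose support has a left end. In the multiscale Gabor dictionary, these windows are the solutions of an equation of Lévy–Khintchine type. They all have an abrupt attack, so no continuous window qualifies, and in particular the FoF window does not. For a window that fails, the pursuit of a generic signal (in Baire's sense) selects atoms arbitrarily long before the onset, in every harmonic dictionary extending the full Gabor dictionary. The windows that succeed in all harmonic dictionaries form a strictly smaller class: their Laplace transforms are the reciprocals of explicit complex analogues of Bernstein functions. Finally, for a damped exponential with a ramp of small length $\tau$, the worst-case relative advantage of a premature Gabor atom is of order $\sqrt\tau$.**

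***Index Terms*—Bernstein function, Gabor atom, harmonic atom, Lévy–Khintchine formula, matching pursuit, maximum principle, pre-echo.**

## I. INTRODUCTION

A musical note has a beginning, and a decomposition intended for note detection should respect it. Matching pursuit [11] with the Gabor atoms

$$g_{s,u,\xi}(t)=\frac1{\sqrt s}\,w\Big(\frac{t-u}{s}\Big)e^{i\xi(t-u)}\tag{1}$$

often does not. The best atom may straddle the onset, and the approximation then has energy where the signal is silent.

One remedy changes the selection rule [6], [10], [15]. Another keeps the rule and uses an asymmetric window, such as a damped exponential [4] or a ramped one [12]. Gribonval and Bacry [5] take the second route in their harmonic matching pursuit. They use the FoF window and observe no pre-echo on a clarinet recording. This raises a question: *which windows prevent pre-echo for every signal?*

Two examples are elementary. A damped exponential and a rectangle keep their shape when an initial segment is cut off, so a premature atom can be replaced by a later one. (For the rectangular window and step signals, a related alignment of atoms with jumps is proved in [13].) We know of no earlier necessary condition or classification. We give both, for Gabor atoms and for harmonic atoms.

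Section II defines echo-free dictionaries. Section III shows that a window which fails for one signal fails badly for most. The windows are classified in Section IV for the Gabor dictionary and in Section V for harmonic dictionaries. Examples, including the FoF window, are treated in Section VI. The longer proofs are in Appendices A–D.

## II. ECHO-FREE DICTIONARIES

### A. Gabor Atoms

A *window* is a function $w\in L^2(\mathbb R)$ with $\|w\|=1$ and $\inf\operatorname{supp}w=0$. Thus $u$ is the starting time of the atom (1). A signal in $L^2(\mathbb R)$ is *causal* if it vanishes for $t<0$. We write $P_\varepsilon$ for multiplication by $1_{[\varepsilon,\infty)}$.

Put $s=e^\sigma$ and add a phase $\theta\in\mathbb R/2\pi\mathbb Z$, represented in $(-\pi,\pi]$. For $\gamma=(u,\sigma,\xi,\theta)$, the formula $\pi(\gamma)w=e^{i\theta}g_{s,u,\xi}$ defines a unitary representation of the group $G$ with product

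$$\gamma\gamma'=(u+su',\ \sigma+\sigma',\ \xi+\xi'/s,\ \theta+\theta'+\xi su').\tag{2}$$

Its identity is written $0$. Let $G_0$ be the subgroup $\sigma=\xi=0$. We use two facts repeatedly.

1) *For $f\in L^2$, the function $F_f(\gamma)=\langle\pi(\gamma)w,f\rangle$ is continuous and vanishes at infinity.* By density, take $w$ and $f$ continuous with compact support. Then $|F_f|\le Ce^{-|\sigma|/2}$. For bounded $\sigma$, it vanishes when $|u|$ is large. For bounded $(u,\sigma)$, the Riemann–Lebesgue lemma applies uniformly.

2) *If the positive powers of $\gamma$ stay in a compact set, then $\gamma$ is a pure phase.* Indeed, (2) gives first $\sigma=0$ and then $u=\xi=0$.

### B. Harmonic Dictionaries and Their Pursuit

Following [5], a *harmonic dictionary* is indexed by all Gabor triples $(s,u,\xi)$, together with tuples $(s,u,\xi_1,\dots,\xi_K)$. Here $K$ is fixed, $u\in\mathbb R$ is arbitrary, and $(\sigma,\xi_1,\dots,\xi_K)$ ranges over a closed set. That set may be empty, which gives the Gabor dictionary. For fixed $A\ge0$ and $0\le\delta<1$, each tuple satisfies two conditions.

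1) *Almost harmonicity:* $|\xi_k-k\xi_0|\le A/s$ for some $\xi_0$ and all $k$.

2) *Quasi-orthogonality:* the Gram matrix of the partials $g_k=g_{s,u,\xi_k}$ has its spectrum in $[1-\delta,1+\delta]$.

Indices are also denoted by $\gamma$, and a Gabor index has a single partial. Set

$$Q(f,\gamma)=\sum_k|\langle f,g_k\rangle|^2,\qquad Q^*(f)=\sup_\gamma Q(f,\gamma),\qquad Q^+(f)=\sup_{\gamma:\,u\ge0}Q(f,\gamma).$$

When an index goes to infinity, so does each of its partials, by almost harmonicity. Hence $Q(f,\cdot)$ vanishes at infinity. Since the Gabor atoms are complete, $Q^*(f)>0$ for $f\ne0$.

For $0<\alpha\le1$, an *$\alpha$-pursuit* of $f=R_0$ is a sequence of indices $\gamma_m$, with starting times $u_m$ and partials $g_{m,k}$, such that

$$Q(R_{m-1},\gamma_m)\ge\alpha\,Q^*(R_{m-1}),\qquad R_m=R_{m-1}-\sum_k\langle R_{m-1},g_{m,k}\rangle g_{m,k}.\tag{3}$$

This is the modified pursuit of [5]. In the Gabor dictionary it is the usual weak matching pursuit. Quasi-orthogonality gives

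$$\|R_m\|^2\le\|R_{m-1}\|^2-(1-\delta)\,Q(R_{m-1},\gamma_m).\tag{4}$$

### C. Absence of Pre-Echo

A dictionary is *echo-free* if $Q^+(f)=Q^*(f)$ for every causal $f$.

In such a dictionary, run the pursuit with $\alpha=1$ and break ties in favor of the latest starting time, stopping if the residual vanishes. By induction, no selected atom starts before the signal. This rule does not require knowledge of the onset.

In any other dictionary, there is a causal signal all of whose best indices have $u<0$. The first component is then a shifted and dilated window times a nonzero trigonometric polynomial, so it has energy before the onset.

For $H=G$ or $H=G_0$, call $w$ *$H$-echo-free* if, for every causal $f$, the supremum of $|F_f|$ over $H$ equals its supremum over $H_+=H\cap\{u\ge0\}$. For $H=G$, this says that the Gabor dictionary is echo-free.

*Lemma 1:* A window is $H$-echo-free if and only if, for every $\varepsilon>0$, there is a positive measure $\mu_\varepsilon$ on $H\cap\{u\ge\varepsilon\}$, of mass at most one, such that

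$$P_\varepsilon w=\int\pi(\gamma)w\,d\mu_\varepsilon(\gamma).\tag{5}$$

*Proof:* The integrals of this form make up a convex subset of $L^2[\varepsilon,\infty)$, invariant under phases. It is weakly compact, because the measures form a vaguely compact set and each $F_f$ vanishes at infinity. If it does not contain $P_\varepsilon w$, the Hahn–Banach theorem gives $f\in L^2[\varepsilon,\infty)$ with $|F_f(0)|>\sup_{u\ge\varepsilon}|F_f|$. Translating by $-\varepsilon$ shows that $w$ is not $H$-echo-free.

Conversely, assume (5), let $\gamma$ have $u<0$, and put $\varepsilon=-u/s$. Then $P_0\pi(\gamma)w=\int\pi(\gamma\gamma')w\,d\mu_\varepsilon(\gamma')$, with $\gamma\gamma'\in H_+$. Pairing with a causal signal finishes the proof. ∎

## III. A DICHOTOMY FOR PRE-ECHO

Define

$$\alpha_0(w)=\inf_{f\text{ causal},\ f\ne0}\ \frac{\sup_{G_+}|F_f|^2}{\sup_G|F_f|^2}.\tag{6}$$

The Gabor dictionary is echo-free exactly when $\alpha_0(w)=1$. When $\alpha_0(w)<1$, one might hope that the offending signals are exceptional, or that their pre-echo is short. The following theorem, proved in Appendix A, rules out both in the sense of Baire category.

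*Theorem 1:* Let $w$ be a window and $0<\alpha\le1$.

1) If $\alpha\le\alpha_0(w)$, every causal signal has an $\alpha$-pursuit in the Gabor dictionary with $u_m\ge0$ for all $m$.

2) If $\alpha>\alpha_0(w)$, then for each harmonic dictionary there is a dense $G_\delta$ set of signals in $L^2[0,\infty)$ for which every $\alpha$-pursuit satisfies $\inf_m u_m=-\infty$.

Part 2) uses the presence of arbitrarily large scales. It concerns where the pursuit puts energy, and gives no lower bound on the amount.

## IV. ECHO-FREE WINDOWS IN THE GABOR DICTIONARY

### A. Classification

Write $\gamma=(u,x)$, where $x=(\sigma,\xi,\theta)$ if $H=G$ and $x=\theta$ if $H=G_0$. On $H_+$, let

$$\rho=\min(1,\,u+|x|^2),\qquad\chi=1-\rho.$$

A *causal generator* on $H$ is a functional, defined on smooth functions bounded on $H_+$, of the form

$$\begin{aligned}\mathcal LF={}&-\kappa F(0)+b\,\partial_uF(0)+\beta\cdot\nabla_xF(0)+\operatorname{tr}\big(B\nabla_x^2F(0)\big)\\&+\int_{H_+\setminus\{0\}}\big[F(\gamma)-F(0)-\chi(\gamma)\,x\cdot\nabla_xF(0)\big]\,d\nu(\gamma).\end{aligned}\tag{7}$$

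Here $\kappa,b\ge0$, the vector $\beta$ is real, the matrix $B$ is real positive semidefinite, and $\nu$ is a positive measure with $\int\rho\,d\nu<\infty$. We require that these five data are not all zero.

Formula (7) is of the type found by Hunt [9] for Lévy processes on Lie groups. It describes a random motion of atoms in which scale, frequency and phase may move freely, while the starting time can only increase.

*Theorem 2:* Let $H=G$ or $G_0$. A window $w$ is $H$-echo-free if and only if some causal generator on $H$ satisfies

$$\mathcal LF_\varphi=0\qquad\text{for all }\varphi\in C_c^\infty(0,\infty).\tag{8}$$

The proof is in Appendix B. Condition (8) is a linear integro-differential equation for $w$ on $(0,\infty)$. Indeed, the derivatives of $\pi(\gamma)w$ at $0$ with respect to $u,\sigma,\xi,\theta$ are the distributions

$$-w',\qquad-(tw'+w/2),\qquad itw,\qquad iw.\tag{9}$$

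The link between maximum modulus principles, semigroups of complex measures and their potentials goes back to Faraut [2] and Hirsch [8], whose work is the closest mathematical precedent. Theorem 2 follows that line of thought. Here the maximum principle is assumed only on half-lines in time, and it concerns a representation of a noncommutative group acting on an arbitrary $L^2$ window.

### B. Necessity of an Abrupt Attack

Let $E(\varepsilon)=\int_0^\varepsilon|w|^2$. The next result is proved in Appendix C.

*Theorem 3:* If a window $w$ makes at least one harmonic dictionary echo-free (for instance the Gabor dictionary), then

$$\liminf_{\varepsilon\downarrow0}E(\varepsilon)/\varepsilon>0.\tag{10}$$

In particular, $w$ is not continuous at $0$ as a function on $\mathbb R$, and $\hat w(\omega)$ is not $o(1/|\omega|)$ as $|\omega|\to\infty$.

Thus arbitrarily small scales cannot make up for a gradual attack. A window whose sidelobes fall faster than 6 dB per octave has $\alpha_0(w)<1$.

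## V. ECHO-FREE WINDOWS IN HARMONIC DICTIONARIES

### A. Universal Windows

A mixture (5) may use frequency shifts. These are available for a single partial, but shifting every partial by the same amount destroys harmonicity. One therefore expects harmonic atoms to be more demanding. Call a window *universal* if it makes every harmonic dictionary echo-free.

Let $W(z)=\int_0^\infty w(t)e^{-zt}dt$ for $\operatorname{Re}z>0$. Let $\mathcal B$ be the class of functions $\psi\not\equiv0$ of the form

$$\psi(z)=c+bz+\int_{(0,\infty)\times(-\pi,\pi]}\big(1+i\theta-e^{i\theta-zu}\big)\,d\nu(u,\theta),\tag{11}$$

where $\operatorname{Re}c\ge0$, $b\ge0$, $\nu\ge0$ and $\int\min(1,u+\theta^2)\,d\nu<\infty$. When $c$ is real and $\nu$ is carried by $\theta=0$, these are the Bernstein functions [14].

*Theorem 4:* For a window $w$, the following are equivalent.

a) $w$ is universal.

b) For every $K\ge2$, there is $\lambda_K$ such that the harmonic dictionary whose tuples are given by $s=1$, $\xi_k=k\xi_0$, $\xi_0\ge\lambda_K$ is echo-free.

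c) $w$ is $G_0$-echo-free.

d) $W=C/\psi$ for some constant $C\ne0$ and some $\psi\in\mathcal B$.

Moreover, every $\psi\in\mathcal B$ with $\int_{\mathbb R}|\psi(i\omega)|^{-2}d\omega<\infty$ arises in this way.

The proof is in Appendix D. When $\psi$ is a Bernstein function, $w$ is proportional to the renewal density of a killed subordinator. In that case (5) is the classical first-passage decomposition (see [1, Ch. III] for this theory).

*Remark 1:* A universal window is loudest at its start. Minkowski's inequality, applied to (5) with $H=G_0$, gives $\int_\varepsilon^{\varepsilon+\tau}|w|^2\le\int_0^\tau|w|^2$ for all $\varepsilon,\tau>0$.

### B. A Test on the Inverse Filter

*Corollary 1:* Suppose that $1/W$ is proportional to $z+p-\int e^{-zu}dn(u)$, where $p\in\mathbb C$ and $n$ is a finite complex measure on $(0,\infty)$. Then $w$ is universal if and only if the total variation of $n$ satisfies

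$$\|n\|\le\operatorname{Re}p.\tag{12}$$

*Proof:* Assume (12) and write $dn=e^{i\theta(u)}d|n|$. Let $\nu$ be the image of $|n|$ under $u\mapsto(u,\theta(u))$. Then the given function has the form (11), with $\operatorname{Re}c=\operatorname{Re}p-\|n\|$.

Conversely, suppose that a multiple $\psi$ of the given function lies in $\mathcal B$. By dominated convergence, $\psi(y)/y\to b$ as $y\to+\infty$. So the multiplier is $b$, and we may take $b=1$. Differentiating and using uniqueness of Laplace transforms shows that $n$ is the image of $e^{i\theta}\nu$ on the $u$ axis. Finally, Fatou's lemma gives

$$\|n\|\le\|\nu\|\le\liminf_{y\to+\infty}\operatorname{Re}\big(\psi(y)-y\big)=\operatorname{Re}p.\qquad∎\tag{13}$$

## VI. EXAMPLES

All windows below vanish for $t<0$, and normalizing constants are omitted where convenient.

### A. Windows With an Abrupt Attack

*1) Log-Convex Decays:* If $w$ is positive, nonincreasing and log-convex on $(0,\infty)$, and integrable near $0$, then $1/W$ is a Bernstein function [7], [14, Ch. 11]. All such windows are therefore universal. They include positive sums of decaying exponentials, and $(1+t)^{-p}$ for $p>1/2$.

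*2) A Sharp Threshold:* For $w=(1+at)e^{-t}$ with $a>-1$,

$$\frac1{W(z)}=z+1-a+\frac{a^2}{z+1+a}.$$

Condition (12) reads $a^2/(1+a)\le1-a$. So this window is universal exactly when $|a|\le1/\sqrt2$. The case $a=1$ shows that a jump followed by a monotone decay does not suffice.

*3) The Half-Gaussian:* For $w=e^{-t^2/2}$, the Fourier transform of the Cauchy density gives

$$P_\varepsilon w=e^{-\varepsilon^2/2}\int_{\mathbb R}g_{1,\varepsilon,\xi}\,\frac{\varepsilon\,d\xi}{\pi(\varepsilon^2+\xi^2)}.$$

By Lemma 1, its Gabor dictionary is echo-free. However, $W(y)=y^{-1}+O(y^{-3})$, so $1/W(y)-y\to0$. If $w$ were universal, the argument for (13) would give $\nu=0$, and $w$ would be an exponential. Hence *adding harmonic atoms to an echo-free Gabor dictionary can create pre-echo*.

*4) Flat and Swelling Windows:* For $w=(1-t)^p1_{(0,1)}$ with $p>-1/2$, one has $P_\varepsilon w=(1-\varepsilon)^{p+1/2}g_{1-\varepsilon,\varepsilon,0}$ when $\varepsilon<1$. The Gabor dictionary is thus echo-free. It is so even for $p=0$, where $w$ is symmetric, and for $p<0$, where $w$ increases.

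### B. The FoF Window and Other Ramps

The FoF window of [5] rises continuously from zero, as do gammatone windows of order greater than one. Theorem 3 and part 2) of Theorem 1 apply to them with $\alpha=1$. This does not contradict the experiment in [5], but it shows that the observed behavior does not extend to all signals.

One can also measure the defect. Let $r$ be continuous and nondecreasing on $[0,\infty)$, with $r(0)=0$, $r>0$ on $(0,\infty)$, and $r=1$ on $[1,\infty)$. Put

$$w_0=\sqrt2\,e^{-t}1_{t\ge0},\qquad v_\tau=r(t/\tau)\,w_0,\qquad w_\tau=v_\tau/\|v_\tau\|.$$

The choice $r(t)=(1-\cos\pi t)/2$ on $[0,1]$ gives the FoF window with its tail untruncated.

*Proposition 1:* There is $c_r>0$ such that, for all sufficiently small $\tau$,

$$c_r\sqrt\tau\le1-\alpha_0(w_\tau)\le12\sqrt\tau.$$

*Proof:* The ratio in (6) ignores normalization, so we work with $v_\tau$.

The function $d=w_0-v_\tau$ has total variation $2\sqrt2$ and integral at most $\sqrt2\,\tau$. Since

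$$d=(d'+d/\tau)*\big(e^{-t/\tau}1_{t\ge0}\big),$$

it is a mixture of $w_0$-atoms of scale $\tau$, with coefficients of total variation at most $3\sqrt\tau$. Let $f$ be causal and $M=\sup_G|\langle\pi(\gamma)w_0,f\rangle|$. Then $|\langle\pi(\gamma)d,f\rangle|\le3\sqrt\tau M$ for every $\gamma$. As $w_0$ is universal, $M$ is attained in $G_+$. Therefore

$$\alpha_0(w_\tau)\ge\Big(\frac{1-3\sqrt\tau}{1+3\sqrt\tau}\Big)^2\ge1-12\sqrt\tau.$$

For the other bound, fix $p\in(0,1)$ with $r(2p)\le1/4$, and let $\eta=1/20$. Consider a decay with a click at its onset,

$$f=w_0+\eta\,\tau^{-1/2}1_{[0,p\tau]}.$$

Let $\gamma\in G_+$. If $s\le1/2$, then

$$|\langle\pi(\gamma)v_\tau,f\rangle|\le\frac{2\sqrt s}{1+s}+\eta<1.$$

If $s\ge1/2$, then $|\pi(\gamma)v_\tau|\le2r(2p)\le1/2$ on $[0,p\tau]$, so the correlation is at most $1+\eta p\sqrt\tau/2$. The premature atom $v_\tau(t+\tau)$ equals $e^{-\tau}w_0(t)$ for $t\ge0$. Its correlation is at least $e^{-2\tau}(1+\sqrt2\,\eta p\sqrt\tau)$. Comparing these bounds proves the claim. ∎

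## VII. CONCLUSION

A window prevents pre-echo in the Gabor dictionary exactly when each of its tails is a mixture, of mass at most one, of atoms that start later. This forces an abrupt attack, whereas asymmetry is neither necessary nor sufficient. With arbitrarily many harmonic partials, the mixtures must consist of pure delays and phases, and (11) lists all the resulting windows.

We have treated the pursuit (3), which handles the partials as if they were orthonormal. The classification for exact projections onto harmonic subspaces remains open. So does the classification for a fixed number $K\ge2$ of partials.

## APPENDIX A
## PROOF OF THEOREM 1

For part 1), select at each step the best atom with $u\ge0$. The residual stays causal, so this choice is admissible by (6).

For part 2), let $\mathcal C_T$ be the set of causal signals having an $\alpha$-pursuit with $u_m\ge-T$ for all $m$, where $T\in\mathbb N$. By Baire's theorem, it suffices to show that each $\mathcal C_T$ is closed and has empty interior. Note that $Q(\cdot,\gamma)^{1/2}$ is a seminorm bounded by $\sqrt{1+\delta}\,\|\cdot\|$, uniformly in $\gamma$.

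*1) Closedness:* Let $f_n\to f$, with pursuits $(\gamma_m^n,R_m^n)$ showing that $f_n\in\mathcal C_T$. We build a pursuit of $f$ by induction, passing to a further subsequence at each step. Suppose that $R^n_{m-1}\to R_{m-1}$. If $R_{m-1}=0$, complete the pursuit with any indices starting at $0$. Otherwise,

$$\liminf_nQ(R_{m-1},\gamma_m^n)\ge\alpha Q^*(R_{m-1})>0,$$

so the $\gamma_m^n$ stay in a compact set. A subsequence converges to an admissible index $\gamma_m$ with $u_m\ge-T$, and then $R^n_m\to R_m$.

*2) Empty Interior:* Since $\alpha>\alpha_0(w)$, there is a causal $h$, of norm as small as we wish, such that

$$q_+:=\sup_{G_+}|F_h|^2<\alpha q,\qquad q:=\sup_G|F_h|^2.$$

Let $h_n(t)=n^{-1/2}h(t/n)e^{it}$. Then $h_n\to0$ weakly, and

$$|\langle h_n,g_{s,u,\xi}\rangle|=|\langle h,g_{s/n,\,u/n,\,n(\xi-1)}\rangle|.\tag{14}$$

The best Gabor atoms for $h_n$ have scales of order $n$, so their correlation with any fixed $r\in L^2$ tends to zero. Hence

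$$\liminf_nQ^*(r+h_n)\ge q.\tag{15}$$

Next, for any indices $\gamma^n$ starting at times $\ge-T$,

$$\limsup_nQ(h_n,\gamma^n)\le q_+.\tag{16}$$

Indeed, each term of $Q$ has upper limit at most $q_+$, by (14) and the uniform continuity of $F_h$. Suppose that two partials $k\ne l$ both gave terms bounded away from zero along a subsequence. By (14), $s$ would be of order $n$, and $\xi_k,\xi_l\to1$. Almost harmonicity would then give $k\xi_0\to1$ and $l\xi_0\to1$, which is impossible. This proves (16).

Fix a causal $f$, and suppose that $f+h_n\in\mathcal C_T$ for infinitely many $n$, with pursuits $(\gamma^n_m,R^n_m)$. We show by induction that, along a subsequence, $R_m^n-h_n$ converges in norm to some $r_m$ with

$$\|r_m\|^2\le\|f\|^2-m(1-\delta)\alpha q.\tag{17}$$

This holds for $m=0$. Assume it for $m-1$. By (15),

$$\liminf_nQ(r_{m-1}+h_n,\gamma_m^n)\ge\alpha q.$$

If a subsequence of $\gamma^n_m$ went to infinity, the contribution of $r_{m-1}$ would vanish, contradicting (16). So a subsequence converges to some $\gamma$. Along it, $Q(h_n,\gamma^n_m)\to0$, whence $Q(r_{m-1},\gamma)\ge\alpha q$. Also, $R^n_m-h_n$ converges to the result $r_m$ of updating $r_{m-1}$ with $\gamma$. Inequality (4) gives (17).

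Since (17) is absurd for large $m$, we have $f+h_n\notin\mathcal C_T$ for large $n$. As $\|h_n\|=\|h\|$ is arbitrarily small, $\mathcal C_T$ has empty interior. ∎

## APPENDIX B
## PROOF OF THEOREM 2

*1) Necessity:* We use the compactness argument familiar from the Lévy–Khintchine formula. For $0<\varepsilon\le1$, take $\mu_\varepsilon$ from Lemma 1 and set

$$\kappa_\varepsilon=1-\|\mu_\varepsilon\|,\qquad\beta_\varepsilon=\int\chi x\,d\mu_\varepsilon,\qquad N_\varepsilon=\kappa_\varepsilon+|\beta_\varepsilon|+\int\rho\,d\mu_\varepsilon.$$

Since $\rho\ge\varepsilon$ on the support of $\mu_\varepsilon$,

$$N_\varepsilon\ge\varepsilon.\tag{18}$$

Let $F=F_\varphi$ with $\varphi\in C_c^\infty(0,\infty)$. This function is smooth, because $F(\gamma)=\langle w,\pi(\gamma)^{-1}\varphi\rangle$. Put

$$D_F=\big(F-F(0)-\chi\,x\cdot\nabla_xF(0)\big)/\rho.$$

For small $\varepsilon$, (5) gives $\int F\,d\mu_\varepsilon=F(0)$, that is,

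$$-\kappa_\varepsilon F(0)+\beta_\varepsilon\cdot\nabla_xF(0)+\int D_F\,\rho\,d\mu_\varepsilon=0.\tag{19}$$

Embed $H_+\setminus\{0\}$ by

$$\gamma\mapsto\big(\gamma,\ \chi u/\rho,\ \chi xx^{\mathsf T}/\rho\big),$$

with the first coordinate in the one-point compactification of $H_+$. The closure $Y$ of the image is compact and metrizable. It consists of the image, one point $\infty$, and a set $Y_0$ of points $(0,p,S)$ with $p\ge0$, $S$ positive semidefinite and $p+\operatorname{tr}S=1$.

Near $0$, Taylor's formula gives

$$\rho D_F=u\,\partial_uF(0)+\tfrac12x^{\mathsf T}\nabla_x^2F(0)x+o(\rho).$$

So $D_F$ extends continuously to $Y$. Its value is $p\,\partial_uF(0)+\frac12\operatorname{tr}(S\nabla_x^2F(0))$ on $Y_0$, and $-F(0)$ at $\infty$.

Any sequence $\varepsilon\to0$ has a subsequence, independent of $\varphi$, along which

$$\kappa_\varepsilon/N_\varepsilon\to\kappa_0,\qquad\beta_\varepsilon/N_\varepsilon\to\beta,\qquad\rho\mu_\varepsilon/N_\varepsilon\to\lambda\ \text{ weakly on }Y.$$

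Define

$$\kappa=\kappa_0+\lambda(\{\infty\}),\qquad b=\int_{Y_0}p\,d\lambda,\qquad B=\frac12\int_{Y_0}S\,d\lambda,$$

and let $\nu=\lambda/\rho$ on $H_+\setminus\{0\}$. Dividing (19) by $N_\varepsilon$ and passing to the limit gives (8). The data are not all zero, since

$$\kappa+|\beta|+b+2\operatorname{tr}B+\int\rho\,d\nu=1.$$

*2) Sufficiency:* Assume (8), and suppose that $w$ is not $H$-echo-free. By density, some $f\in C_c^\infty(0,\infty)$ shows this. Let $U=\operatorname{Re}F_f$. Since $H$ contains the phases,

$$M:=\max_HU=\max_H|F_f|>\sup_{H_+}|F_f|.$$

The set $Z=\{U=M\}$ is therefore nonempty, compact, and contained in $\{u<0\}$.

For $\gamma$ with $u<0$, the function $\pi(\gamma)^{-1}f$ lies in $C_c^\infty(0,\infty)$. As $\mathcal L$ is real, (8) gives

$$\mathcal L[U(\gamma\,\cdot)]=0\qquad(u<0).\tag{20}$$

Take $\gamma\in Z$. The first derivatives in (20) vanish, and all remaining terms are nonpositive. Hence each is zero. In particular $\kappa=0$, and $\gamma\gamma'\in Z$ for every $\gamma'\ne0$ in the support of $\nu$. Iterating, the powers of such a $\gamma'$ stay in a compact set, so $\gamma'$ is a pure phase $\theta'$. But then $M=U(\gamma\gamma')=M\cos\theta'$, which forces $\gamma'=0$. Thus $\nu=0$.

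Now $\mathcal L$ is a differential functional without constant term. It is nonpositive on any function having a local maximum at $0$. Let

$$h(\gamma)=u+e^{\pm\sigma}+e^{\pm\xi},$$

where the two signs are those of $\beta_\sigma$ and $\beta_\xi$ (either sign if the coefficient is zero). For $H=G_0$, omit all terms involving $\sigma$ or $\xi$. By (2),

$$\mathcal L[h(\gamma\,\cdot)]=bs+e^{\pm\sigma}\big(|\beta_\sigma|+B_{\sigma\sigma}\big)+e^{\pm\xi}\Big(\frac{|\beta_\xi|}s+\frac{B_{\xi\xi}}{s^2}\Big).\tag{21}$$

Choose a compact neighborhood of $Z$ inside $\{u<0\}$. For small $\eta>0$, the maximum of $U+\eta h$ on this neighborhood is attained at an interior point. At that point, (20) shows that (21) is nonpositive. Therefore

$$b=\beta_\sigma=\beta_\xi=B_{\sigma\sigma}=B_{\xi\xi}=0.$$

As $B$ is positive semidefinite, only $\beta_\theta$ and $B_{\theta\theta}$ remain. Then (8) reads $(i\beta_\theta-B_{\theta\theta})w=0$, so these vanish too. All the data of $\mathcal L$ are zero, a contradiction. ∎

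## APPENDIX C
## PROOF OF THEOREM 3

We first show that every window satisfies

$$\|\pi(\gamma)w-w\|^2\ge c_w\,\tilde\rho(\gamma),\qquad\tilde\rho=\min(1,u^2+|x|^2),\tag{22}$$

on $G$, for some $c_w>0$.

The four distributions (9) are linearly independent over $\mathbb R$ on $(0,\infty)$. To see this, suppose that

$$(a_0+a_1t)w'+\big(a_1/2-i(a_2t+a_3)\big)w=0$$

there, with real coefficients not all zero. If $a_0=a_1=0$, then $w=0$. Otherwise, on each component of $\{t>0:a_0+a_1t\ne0\}$, the function $w$ is a classical solution and $|w|^2=C/|a_0+a_1t|$. Each component is unbounded or ends at a zero of $a_0+a_1t$. Square integrability forces $C=0$, so again $w=0$, which is excluded.

There are therefore test functions $\varphi_1,\dots,\varphi_4$ for which $\gamma\mapsto(\operatorname{Re}F_{\varphi_j}(\gamma))_j$ has an invertible differential at $0$. The Cauchy–Schwarz inequality gives (22) near $0$. The left side of (22) is continuous and tends to $2$ at infinity. If it vanishes at $\gamma$, all powers of $\gamma$ fix $w$ and so stay in a compact set. Then $\gamma$ is a pure phase, and hence $\gamma=0$. This proves (22).

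Now suppose that some harmonic dictionary is echo-free. By Theorem 1 with $\alpha=1$, we have $\alpha_0(w)=1$. So Lemma 1 applies with $H=G$. Pairing (5) with $w$ and taking real parts gives, in the notation of Appendix B,

$$E(\varepsilon)=\kappa_\varepsilon+\frac12\int\|\pi(\gamma)w-w\|^2d\mu_\varepsilon\ge\kappa_\varepsilon+\frac{c_w}2\int\tilde\rho\,d\mu_\varepsilon.\tag{23}$$

Suppose that $E(\varepsilon)/\varepsilon\to0$ along a sequence, and carry out the construction of Appendix B along it. The function $\tilde\rho/\rho$ extends continuously to $Y$. It equals $\operatorname{tr}S$ on $Y_0$ and is positive elsewhere. By (18) and (23),

$$\kappa_0=0,\qquad\int_Y(\tilde\rho/\rho)\,d\lambda=0.$$

Thus $\kappa=0$, $B=0$ and $\nu=0$. Equation (8) becomes a nontrivial real linear relation among the distributions (9) on $(0,\infty)$. This contradiction proves (10).

If $w$ were continuous at $0$, then $E(\varepsilon)=o(\varepsilon)$. The same would hold if $\hat w(\omega)=o(1/|\omega|)$, because

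$$E(\varepsilon)\le\|w(\cdot+\varepsilon)-w\|^2\le\frac1{2\pi}\int\min(4,\varepsilon^2\omega^2)\,|\hat w(\omega)|^2d\omega.\qquad∎$$

## APPENDIX D
## PROOF OF THEOREM 4

*1) a) implies b):* For large $\lambda_K$, the tuples in b) are quasi-orthogonal, by the Riemann–Lebesgue lemma applied to $|w|^2$.

*2) b) implies c):* Suppose that c) fails. Then there is a causal $f$ of norm one such that $V(u,\xi)=|\langle f,g_{1,u,\xi}\rangle|^2$ satisfies

$$V(u_0,0)=q+2\eta,\qquad q=\sup_{u\ge0}V(u,0),$$

for some $u_0<0$ and $\eta>0$. The function $V\le1$ is continuous and vanishes at infinity. So there are $0<r<R$ such that

$$V(u,\xi)\le q+\eta\quad\text{whenever }u\ge0\text{ and }|\xi|\notin(r,R).\tag{24}$$

We place copies of $f$ on widely spaced harmonics, so that retuning the fundamental can benefit at most one copy. Choose integers $L>R/r$ and $N>1/\eta$, and set

$$J=\{L,L^2,\dots,L^N\},\qquad K=L^N,\qquad f_\Lambda(t)=f(t)\sum_{j\in J}e^{ij\Lambda t}.$$

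Let $\Lambda\to\infty$. The harmonic index with $u=u_0$ and $\xi_0=\Lambda$ gives

$$\liminf Q^*(f_\Lambda)\ge N(q+2\eta).$$

Along any sequence of Gabor atoms, at most one of the $N$ copies can have a correlation bounded away from zero, since $F_f$ vanishes at infinity. So Gabor indices give $Q\le1+o(1)$.

Now take any sequence of harmonic indices with $u\ge0$. Pass to a subsequence along which each $k\xi_0-j\Lambda$, for $k\le K$ and $j\in J$, either is bounded or tends to infinity in modulus. Call $(k,j)$ *matched* in the first case. Unmatched pairs contribute $o(1)$.

For a matched pair, $\xi_0/\Lambda\to j/k$. Hence all matched pairs have the same ratio $k/j$, and each $k$ and each $j$ occurs at most once. With $d=(k/j)\xi_0-\Lambda$, which is common to these pairs,

$$Q(f_\Lambda,\gamma)\le\sum_{j\text{ matched}}V(u,jd)+o(1).$$

At most one $j\in J$ has $r<|jd|<R$. By (24),

$$\limsup Q^+(f_\Lambda)\le N(q+\eta)+1<N(q+2\eta).$$

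So b) fails for this $K$, whatever $\lambda_K$ is.

*3) c) implies a):* Take any index with $u<0$, and put $\varepsilon=-u/s$. Lemma 1 for $G_0$ gives, for each partial,

$$P_0\,g_{s,u,\xi_k}=\int e^{i\theta+i\xi_ksv}\,g_{s,u+sv,\xi_k}\,d\mu_\varepsilon(v,\theta),\qquad u+sv\ge0.$$

Pair this with a causal $f$, apply the Cauchy–Schwarz inequality, and sum over $k$. The delayed indices belong to the dictionary, so $Q(f,\gamma)\le Q^+(f)$.

*4) c) is equivalent to d):* To a causal generator on $G_0$, associate

$$\psi(z)=-\mathcal L[e^{i\theta-zu}],\qquad\operatorname{Re}z\ge0.$$

Because $|e^{i\theta-zu}-1-i\chi\theta|\le C(1+|z|)\rho$, this function is continuous, analytic for $\operatorname{Re}z>0$, and $O(1+|z|)$.

It has the form (11). Indeed, $\kappa$, $B$ and the part of $\nu$ on $\{u=0\}$ contribute a constant with nonnegative real part. The term $\beta$ and the replacement of $\chi\theta$ by $\theta$ contribute an imaginary constant. Moreover,

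$$\operatorname{Re}\psi(1)=\kappa+b+B+\int(1-e^{-u}\cos\theta)\,d\nu.$$

If this is zero, then $\psi=-i\beta\ne0$. So $\psi\in\mathcal B$ in all cases. Reversing the replacement shows that every member of $\mathcal B$ comes from a causal generator.

By the Plancherel and Fubini theorems, for $\varphi\in C_c^\infty(\mathbb R)$,

$$\mathcal LF_\varphi=-\frac1{2\pi}\int\psi(i\omega)\hat w(\omega)\overline{\hat\varphi(\omega)}\,d\omega.\tag{25}$$

If $\varphi$ is supported in $(-\infty,0)$, then $F_\varphi$ vanishes on a neighborhood of $\{u\ge0\}$, so (25) is zero. Hence (8) holds exactly when the distribution with Fourier transform $\psi(i\omega)\hat w(\omega)$ is supported at the origin. This means that $\psi(i\omega)\hat w(\omega)$ is a polynomial. Its quotient by $1+|\omega|$ is square integrable, so the polynomial must be a constant $C$.

The function $\psi W/(1+z)$ belongs to the Hardy space $H^2$ of the right half-plane, and is determined by its boundary values. So (8) is equivalent to $\psi W\equiv C$. Here $C\ne0$, as neither factor vanishes identically. Theorem 2 now gives the equivalence.

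*5) The Last Assertion:* Let $\psi\in\mathcal B$ satisfy the integrability condition. It is nonconstant and has nonnegative real part, so $\operatorname{Re}(1/\psi)>0$ on the open half-plane. We use two standard facts [3, Ch. II]: an analytic function with positive real part is outer, and an outer function with square-integrable boundary values lies in $H^2$.

By the Paley–Wiener theorem, $1/\psi$ is then the Laplace transform of a causal $L^2$ function. Since $|1/\psi(y)|\ge c'/(1+y)$ for some $c'>0$ and all $y>0$, this transform does not decay exponentially, and the support of the function starts at $0$. After normalization, it is a window satisfying d). ∎
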